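# A SHORT PROOF OF THE LIMIT THEOREM FOR COUNTERFACTUAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val, and Melly showed that a functional central limit theorem for an estimated conditional distribution, and the validity of a resampling method for it, carry over to counterfactual distribution and quantile functions. We give a short, self-contained proof. Two elementary inequalities and one covering argument replace three Hadamard differentiability theorems, the functional delta method, and its resampling version. As in the original, the first-stage estimators must have a continuous Gaussian limit, and results involving quantiles require a positive continuous density. The covariate distribution may be known or estimated, and the estimated curves may be discontinuous and non-monotone. For results involving quantiles, uniformity up to the endpoints of a compact support also requires the limit to vanish there. We show that this condition, which the original statements omit, is necessary, and that it is automatic when the first stage is a distribution estimator with values in $[0,1]$.

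**Key Words:** Counterfactual distribution, quantile process, rearrangement, bootstrap

**JEL Classification:** C14, C21

## 1. Introduction

Many empirical questions concern a distribution that is never observed. One may ask how today's pay schedule would distribute wages over the workforce of a decade ago, or how birth weights would be distributed if fewer mothers smoked. A regression answer has up to three steps. The researcher converts estimated conditional quantiles into a conditional distribution, averages this distribution over the covariates of another population, and inverts the average to obtain marginal quantiles.

The main theorem of Chernozhukov, Fernández-Val, and Melly (2009, CFM hereafter) justifies uniform inference on the result. If the first-stage estimators obey a functional central limit theorem, so do the counterfactual distribution functions and, given a positive continuous density, the quantile functions. Any resampling method that is valid for the first stage remains valid. CFM state the result in parts, as their Theorems 1–3 and 5. Their proof, like that of the published version (Chernozhukov, Fernández-Val, and Melly, 2013), shows or cites that each step is Hadamard differentiable and then applies delta methods for estimators and for resampling.

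In this paper we prove all of these parts from one observation. At each step, the linearization error is at most a constant times the distance from the normalized estimation error to *any fixed simple function*, plus a vanishing term. For averaging, this is the triangle inequality. For the two inversions, it follows from a single inequality about monotone functions. A covering argument then removes the linearization error for the estimator and the resampling draw together. The complete proof is in Appendices A and B, and it invokes no differentiability theorem and no delta method.

Our statements differ from those of CFM in one respect. Their Lemma 1 and Theorem 2 claim uniformity up to the endpoints of the support, which is false unless the limit process vanishes there. We prove the endpoint results under exactly this condition, and the interior results without it.

Several ingredients come from earlier work. The covering argument follows van der Vaart and Wellner (2007, Theorem 2.3). It is a stochastic form of the principle that a Lipschitz, Gâteaux differentiable map is Hadamard differentiable (see Zajíček, 2012). Treating the bootstrap by subtracting two expansions comes from van der Vaart and Wellner (1996, Theorem 3.9.11) and is also used by CFM. Approximating an integrand by step functions appears in Gill (1989) and in both versions of CFM. The inequality $|F(\hat F^{-1}(u))-u|\le\|\hat F-F\|$ is folklore, and the passage from a process to its inverse goes back to Vervaat (1972) and Doss and Gill (1992). Chernozhukov, Fernández-Val, and Galichon (2010) and Volgushev (2019) linearize the conversion of non-monotone quantile curves into distribution functions, in settings more general than ours. Our contribution is to apply the folklore inequality to a *polynomial perturbation* of the true curve. This handles both inversions, the covariates, and the endpoints at once, and it puts their remainder in the same form as that of the averaging step.

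Section 2 defines the estimators. Section 3 states the results and compares the proofs, and Section 4 concludes. All proofs are in the Appendix.

## 2. Framework for Counterfactual Analysis

**2.1. Counterfactual distributions and quantiles.** Groups are indexed by $j,k\in\{0,1\}$. Let $\mathcal Y\subset\mathbb R$ and $\mathcal X\subset\mathbb R^d$ be compact. The covariates in group $k$ have law $\mu_k$ on $\mathcal X$. The outcome in group $j$ has conditional distribution function $F_j(y|x)$ and conditional quantile function $Q_j(u|x)$, defined for all $x\in\mathcal X$. This is the setting of CFM's Condition M.

For a measure $\nu$ and a function $q(y,x)$, write $\nu q$ for the function $y\mapsto\int q(y,x)\,d\nu(x)$. The parameters of interest are

$$F_{jk}:=\mu_kF_j,\qquad Q_{jk}(u):=\inf\{y\in\mathcal Y:F_{jk}(y)\ge u\},\tag{2.1}$$

where an empty infimum equals $\max\mathcal Y$.

**2.2. Plug-in estimators.** We obtain $\hat F_{jk}$ and $\hat Q_{jk}$ by inserting an estimator $\hat F_j$ and a random probability measure $\hat\mu_k$ into (2.1). A known covariate distribution is the case $\hat\mu_k=\mu_k$. If the first stage estimates conditional quantiles, we set

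$$\hat F_j(y|x):=\int_0^1 1\{\hat Q_j(u|x)\le y\}\,du.\tag{2.2}$$

Estimated curves are bounded and measurable in their arguments. They need not be monotone or continuous.

**2.3. Limits and resampling.** Let $\ell^\infty(T)$ be the bounded functions on $T$, with the supremum norm $\|\cdot\|$. Maps that involve integration are defined on the closed subspace of measurable functions. Probabilities are outer probabilities, and $\Rightarrow$ denotes weak convergence.

A resampling method attaches to an estimator $\hat\theta$ a draw $\theta^*$ and a positive, possibly random, scale $m$ with $m\to_P\infty$ and $m/n\to_P c\in[0,\infty)$. The draws $\mu_k^*$ are probability measures, equal to $\mu_k$ when $\mu_k$ is known. Draws of derived quantities are computed by the same formulas as the estimators. A tilde stands for either a hat or a star, and $o_P(1)$ refers to the joint law of the data and the draw.

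**Definition 1.** *Let $W$ be a tight Borel random element of a normed space $\mathbb D$. We say that $\tilde\theta$ has limit $W$ if $\sqrt n(\hat\theta-\theta)\Rightarrow W$ and*

$$\sup_{\psi\in \mathrm{BL}_1}\Big|E_n\,\psi\big(\sqrt m(\theta^*-\hat\theta)\big)-E\,\psi(W)\Big|\to_P0.\tag{2.3}$$

Here $\mathrm{BL}_1$ is the set of 1-Lipschitz maps $\mathbb D\to[-1,1]$, $E_n$ is the conditional expectation of the least measurable majorant given the data, and the supremum is an essential supremum. Property (2.3) is CFM's definition of a valid simulation method.

Each result below thus contains a central limit theorem and a resampling theorem. Deleting the starred objects from its hypotheses and proof gives the central limit theorem alone.

## 3. Limit and Resampling Theory for Counterfactual Estimators

**3.1. Conditions on the first stage.** We absorb the limiting ratios of group sample sizes into the limit processes.

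**Condition D.** *The vector $(\tilde F_j,\tilde\mu_kF_j)_{j,k}$ has a centered Gaussian limit $(Z_j,G_{jk})_{j,k}$, with components in $\ell^\infty(\mathcal Y\times\mathcal X)$ and $\ell^\infty(\mathcal Y)$. Each $Z_j$ has continuous paths, and $\tilde\mu_k(A)\to_P\mu_k(A)$ for each rectangle $A$.*

For known $\mu_k$ we have $G_{jk}=0$, and this is CFM's Condition D. For estimated $\mu_k$, it asks less of $\hat\mu_k$ than their Condition DC, which requires a limit over every Donsker class.

The next two conditions are used only for results involving quantiles.

**Condition C.** *Each $F_j(\cdot|x)$ has support $\mathcal Y=[a,b]$ and a density $f_j(y|x)$ that is positive and continuous on $\mathcal Y\times\mathcal X$.*

**Condition Q.** *The vector $(\tilde Q_j,\tilde\mu_kF_j)_{j,k}$ has a centered Gaussian limit $(V_j,G_{jk})_{j,k}$, with components in $\ell^\infty((0,1)\times\mathcal X)$ and $\ell^\infty(\mathcal Y)$. Each $V_j$ has continuous paths, and $\tilde\mu_k(A)\to_P\mu_k(A)$ for each rectangle $A$.*

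**Proposition 1** (From quantile estimators to distribution estimators)**.** *Under Conditions C and Q, the estimators (2.2) satisfy Condition D with*

$$Z_j(y,x)=-f_j(y|x)\,V_j(F_j(y|x),x)$$

*(i) on $[a,b]$, if $\sup_x|V_j(u,x)|\to0$ almost surely as $u\to0$ and as $u\to1$, where we set $V_j=0$ at $u\in\{0,1\}$;*

*(ii) on every compact subset of $(a,b)$, without this endpoint condition.*

**3.2. The principle behind the proof.** Let $t=n^{-1/2}$ for the estimator and $t=m^{-1/2}$ for the draw. In both cases we center at the truth and write

$$\tilde\theta=\theta+th.$$

Suppose that a derived estimator $\tilde\eta$ should have linear term $Lh$. We bound its remainder by

$$R:=\Big\|\frac{\tilde\eta-\eta}{t}-Lh\Big\|\le C\,\|h-p\|+o_P(1)\qquad\text{for each fixed }p\in\mathcal P,\tag{3.1}$$

where $\mathcal P$ is a space of step functions or polynomials. The $o_P(1)$ term may depend on $p$, but the constant $C>0$ may not. With high probability, $h$ is close to one of finitely many elements of $\mathcal P$, so (3.1) forces $R=o_P(1)$. All smoothness requirements thus fall on the fixed function $p$, and none on the estimated curve.

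**3.3. Limit theory for counterfactual estimators.** The first result concerns distribution functions and the second concerns quantile functions.

**Theorem 1** (Limit and resampling for distribution functions)**.** *Under Condition D, the $\tilde F_{jk}$ jointly have the centered Gaussian limit*

$$Z_{jk}:=\mu_kZ_j+G_{jk}\quad\text{in }\ell^\infty(\mathcal Y).$$

For known covariate distributions, Fubini's theorem gives the covariance

$$E[Z_{jk}(y)Z_{j'k'}(y')]=\iint E[Z_j(y,x)Z_{j'}(y',x')]\,d\mu_k(x)\,d\mu_{k'}(x').$$

**Theorem 2** (Limit and resampling for quantile functions)**.** *Suppose that Condition D holds and that each $G_{jk}$ has continuous paths, as it does when $\mu_k$ is known. For each $(j,k)$, assume one of the following.*

*(i) Condition C holds, $\mathcal U=(0,1)$, and $Z_{jk}(a)=Z_{jk}(b)=0$ almost surely. The last requirement is automatic if $\hat F_j$ takes values in $[0,1]$.*

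*(ii) $F_{jk}$ has a positive continuous derivative on an interval $[a',b']\subset\mathcal Y$, and $\mathcal U$ is a compact subset of $(F_{jk}(a'),F_{jk}(b'))$.*

*Then, with $f_{jk}:=F_{jk}'$, the $\tilde Q_{jk}$ have the centered Gaussian limit*

$$V_{jk}:=-(Z_{jk}/f_{jk})\circ Q_{jk}\quad\text{in }\ell^\infty(\mathcal U),$$

*jointly with one another and with the $\tilde F_{jk}$.*

Policy effects and other functionals follow.

**Corollary 1** (Policy effects and smooth functionals)**.** *(1) Under the conditions of Theorems 1 and 2, respectively, $\tilde F_{jk}-\tilde F_{00}$ and $\tilde Q_{jk}-\tilde Q_{00}$ have limits $Z_{jk}-Z_{00}$ and $V_{jk}-V_{00}$.*

*(2) Suppose that Condition D holds with continuous $G_{jk}$. Let $\phi$ map a set containing $F=(F_{jk})$, its estimators, and their draws into $\ell^\infty(T)$. If $\phi$ is Hadamard differentiable at $F$ tangentially to the continuous functions, with derivative $\phi'$, then $\phi(\tilde F)$ has limit $\phi'((Z_{jk})_{j,k})$.*

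**3.4. Comparison with the earlier proof.** Theorem 1 gives CFM's Theorems 1 and 5. Theorem 2 gives their Theorem 2, Proposition 1 their Lemma 1, and Corollary 1 their corollaries. The starred halves give their Theorem 3. Appendix C reconciles the hypotheses.

For known covariates, CFM's proof of their Theorem 1 is already immediate. The savings are in the remaining steps.

| Step | Argument in CFM | Argument here |
|---|---|---|
| Conditional quantiles to distributions | Lemma 8: a local split of the integral, a change of variables, and a sequential argument for uniformity | Inequality (A.3), applied in Lemma 3 |
| Marginal distribution to quantiles | Differentiability theorem cited from Doss and Gill (1992) | The same lemma |
| Averaging over estimated covariates | Lemma 10: Donsker classes, intrinsic semimetrics, a four-term expansion, and a partition | Triangle inequality (B.1) |
| Passage to the limit | Extended continuous mapping theorem, delta method, and chain rule | Lemma 1 |
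| Resampling | Lemma 6: extension of the derivative to a second dual, and an unconditional limit law for the draw centered at the truth | The same lemma |

CFM also verify the first-stage conditions for particular regression methods, and they study individual effects under rank preservation. Those are separate results, which we do not treat.

## 4. Conclusion

Averaging and inversion both have remainders of the form (3.1). Under the first-stage, density, and endpoint conditions above, this one bound gives the functional central limit theorem and the validity of resampling for counterfactual distributions and quantiles.

## Appendix

Appendix A proves three lemmas, and Appendix B deduces the results. Appendix C, which the proofs do not use, relates our hypotheses to those of CFM.

We use three basic facts about weak convergence (van der Vaart and Wellner, 1996, Sections 1.3–1.4 and Lemma 3.9.8).

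- *Portmanteau theorem.* $X_n\Rightarrow X$ is equivalent to convergence of the outer expectations of bounded Lipschitz functions, and to $\limsup P(X_n\in S)\le P(X\in S)$ for all closed $S$.
- *Slutsky's lemma.* If $X_n\Rightarrow X$ with $X$ tight and $c_n\to_Pc$, then $c_nX_n\Rightarrow cX$.
- *Gaussian images.* A bounded linear image of a tight centered Gaussian process is centered Gaussian.

## Appendix A. Linearization and Inversion

**A.1. Removing the remainder.** Suppose that $\tilde\theta$ has limit $W$. For the estimator, $h\Rightarrow W$. For the draw,

$$h=\sqrt m(\theta^*-\hat\theta)+\sqrt{m/n}\,\sqrt n(\hat\theta-\theta).\tag{A.1}$$

The first term converges weakly to $W$, by taking expectations in (2.3). The second converges weakly to $\sqrt c\,W$. We never need their joint law. In both cases $\|h\|=O_P(1)$ and $t=o_P(1)$.

**Lemma 1** (Linearization)**.** *Let $\tilde\theta$ have limit $W$, where $W$ lies almost surely in the closure $\overline{\mathcal P}$ of a linear subspace $\mathcal P\subset\mathbb D$. Let $L$ be a bounded linear map from $\mathbb D$ to a normed space. If (3.1) holds for the estimator and for the draw, then*

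$$\begin{aligned}\sqrt n(\hat\eta-\eta)&=L\sqrt n(\hat\theta-\theta)+o_P(1),\\ \sqrt m(\eta^*-\hat\eta)&=L\sqrt m(\theta^*-\hat\theta)+o_P(1).\end{aligned}\tag{A.2}$$

*Whenever (A.2) holds, $\tilde\eta$ has limit $LW$.*

**Proof of Lemma 1.** Fix $\varepsilon>0$, and call an open ball $B$ *good* if $P(h\in B,\ R>\varepsilon)\to0$. By (3.1), every ball of radius $\varepsilon/(2C)$ centered in $\mathcal P$ is good. Hence good balls cover $\overline{\mathcal P}$.

Choose a compact $K\subset\overline{\mathcal P}$ with $0\in K$ and $P(W\notin K)<\varepsilon$. Finitely many good balls cover the compact set $K+\sqrt c\,K\supset K$, and therefore cover its $\delta$-neighborhood for some $\delta>0$. Apply the portmanteau theorem to $h$ for the estimator, and to each term of (A.1) for the draw. It shows that $h$ falls outside this neighborhood with probability at most $2\varepsilon+o(1)$. Thus $\limsup P(R>\varepsilon)\le2\varepsilon$, and $R=o_P(1)$.

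For the estimator, this is the first line of (A.2). Subtracting $\sqrt{m/n}$ times that line from the expansion of the draw gives the second.

Finally, $\psi\in\mathrm{BL}_1$ implies $(\psi\circ L)/(1\vee\|L\|)\in\mathrm{BL}_1$, so (2.3) is preserved by $L$. Adding a remainder $e=o_P(1)$ changes the supremum in (2.3) by at most $E_n(2\wedge\|e\|)$, whose mean tends to zero. The same two observations, without conditioning, apply to the estimator. □

Expansions of the form (A.2) can be composed and stacked into vectors. All limits derived from them are therefore joint.

**A.2. Inverting a non-monotone curve.** For an arbitrary function $\tilde g$ on $[\alpha,\beta]$ and a level $v$, let

$$s_-:=\inf\{r:\tilde g(r)\ge v\},\qquad s_+:=\sup\{r:\tilde g(r)\le v\},$$

with $\inf\emptyset=\beta$ and $\sup\emptyset=\alpha$. Call any $s\in[s_-,s_+]$ a *crossing point* of $\tilde g$ at level $v$. Since

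$$[\alpha,s_-)\subset\{\tilde g\le v\}\subset[\alpha,s_+],$$

both $s_-$ and, for measurable $\tilde g$, the number $\alpha+\int_\alpha^\beta1\{\tilde g(r)\le v\}\,dr$ are crossing points. These are the inverses used in (2.1) and (2.2).

**Lemma 2** (Crossing inequality)**.** *Let $g$ be continuous and nondecreasing on $[\alpha,\beta]$, with $g(\alpha)\le v\le g(\beta)$. Every crossing point $s$ of $\tilde g$ at level $v$ satisfies*

$$|g(s)-v|\le\|\tilde g-g\|.\tag{A.3}$$

**Proof of Lemma 2.** Put $\delta=\|\tilde g-g\|$. The set $\{g\ge v-\delta\}$ is a closed interval containing $\beta$ and $\{\tilde g\ge v\}$. It therefore contains $[s_-,\beta]$, and hence $s$. Symmetrically, $\{g\le v+\delta\}$ contains $[\alpha,s_+]$, and hence $s$. □

**Lemma 3** (Inversion)**.** *Let $g(r,x)$ and $g'=\partial g/\partial r$ be continuous on $[\alpha,\beta]\times\mathcal X$, with $g'>0$. Let $\tilde g$ have a limit $W$ with continuous paths. Let $\mathcal V$ be a set of levels such that either*

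*(i) $g(\alpha,x)\le v\le g(\beta,x)$ on $\mathcal V\times\mathcal X$, and $W(\alpha,\cdot)=W(\beta,\cdot)=0$ almost surely; or*

*(ii) $g(\alpha,x)<v<g(\beta,x)$ on $\mathcal V\times\mathcal X$, and $\mathcal V$ is compact.*

*Let $r(v,x)$ solve $g(r,x)=v$, and estimate it by any crossing point $s(v,x)$ of $\tilde g(\cdot,x)$ at level $v$. Then (A.2) holds in $\ell^\infty(\mathcal V\times\mathcal X)$ with*

$$Lh(v,x)=-(h/g')(r(v,x),x).$$

**Proof of Lemma 3.** Let $\mathcal P$ consist of the polynomials in $(r,x)$, restricted in case (i) to those vanishing at $r=\alpha$ and $r=\beta$. By Weierstrass's theorem, $W\in\overline{\mathcal P}$. In case (i), subtract from an approximating polynomial its linear interpolant in $r$ between the endpoints.

Fix $p\in\mathcal P$. For all small $t$, and hence with probability tending to one, every curve $(g+tp)(\cdot,x)$ is increasing and its range contains $\mathcal V$. Apply Lemma 2 to $\tilde g=g+th$, with $g+tp$ as the comparison curve. For all $(v,x)$,

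$$|g(s,x)+tp(s,x)-g(r,x)|\le t\,\|h-p\|.$$

Let $\kappa=\min g'$. By the mean value theorem, for some $\bar r$ between $r$ and $s$,

$$\Big|\frac{s-r}{t}+\frac{p(s,x)}{g'(\bar r,x)}\Big|\le\frac{\|h-p\|}{\kappa}.$$

In particular, $\sup_{v,x}|s-r|\le t(\|p\|+\|h-p\|)/\kappa=o_P(1)$. By uniform continuity of $p$ and $g'$, replacing $s$ and $\bar r$ by $r$ in the second fraction costs $o_P(1)$, uniformly in $(v,x)$. Replacing $p(r,x)$ by $h(r,x)$ then costs at most $\|h-p\|/\kappa$. This proves (3.1) with $C=2/\kappa$, and Lemma 1 applies. □

## Appendix B. Limit and Resampling Theory (Proofs)

Each limit below is a bounded linear image of the first-stage limit, so it is centered Gaussian.

**B.1. Proof of Proposition 1.** Under Condition C, $Q_j$ extends continuously to $[0,1]\times\mathcal X$, with $Q_j(0|x)=a$ and $Q_j(1|x)=b$. Its derivative in $u$ is the positive continuous function $1/f_j(Q_j(u|x)|x)$.

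In case (i), give $\tilde Q_j$ the same endpoint values as $Q_j$. Then $\tilde F_j(y|x)$ is a crossing point of $\tilde Q_j(\cdot|x)$ on $[0,1]$ at level $y$. Apply Lemma 3(i).

In case (ii), let $\mathcal V\subset(a,b)$ be compact. Choose $0<\alpha<\beta<1$ with $\max_xQ_j(\alpha|x)<\min\mathcal V$ and $\min_xQ_j(\beta|x)>\max\mathcal V$. With probability tending to one, for all $x$, we have $\tilde Q_j(u|x)<\min\mathcal V$ when $u\le\alpha$ and $\tilde Q_j(u|x)>\max\mathcal V$ when $u\ge\beta$. On this event, $\tilde F_j(y|x)=\alpha+\int_\alpha^\beta1\{\tilde Q_j(u|x)\le y\}\,du$ for $y\in\mathcal V$. Apply Lemma 3(ii). □

**B.2. Proof of Theorem 1.** Write $(\tilde F_j,\tilde\mu_kF_j)=(F_j,\mu_kF_j)+t(z,\gamma)$, and put $L(z,\gamma)=\mu_kz+\gamma$. We have the identity $(\tilde F_{jk}-F_{jk})/t=\tilde\mu_kz+\gamma$. Since $\tilde\mu_k$ and $\mu_k$ are probability measures, every bounded measurable $q$ satisfies

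$$R=\|(\tilde\mu_k-\mu_k)z\|\le2\|z-q\|+\|(\tilde\mu_k-\mu_k)q\|.\tag{B.1}$$

Let $\mathcal S$ be the space of finite sums $q(y,x)=\sum_iq_i(y)1_{A_i}(x)$, with bounded $q_i$ and rectangles $A_i$. For $q\in\mathcal S$, the last term of (B.1) is at most $\sum_i\|q_i\|\,|\tilde\mu_k(A_i)-\mu_k(A_i)|=o_P(1)$. By uniform continuity, $Z_j\in\overline{\mathcal S}$. Apply Lemma 1 with $\mathcal P=\mathcal S\times\ell^\infty(\mathcal Y)$. □

**B.3. Proof of Theorem 2.** The limit $Z_{jk}$ in Theorem 1 has continuous paths. We apply Lemma 3 to $g=F_{jk}$, with no argument $x$.

In case (i), $f_{jk}=\mu_kf_j$ is positive and continuous, and $\tilde Q_{jk}(u)$ is a crossing point of $\tilde F_{jk}$ on $[a,b]$. Lemma 3(i) gives the result. If $0\le\hat F_j\le1$, then $\hat F_{jk}(a)\ge0=F_{jk}(a)$ and $\hat F_{jk}(b)\le1=F_{jk}(b)$. Hence $Z_{jk}(a)\ge0\ge Z_{jk}(b)$ almost surely. Both variables are centered, so both vanish.

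In case (ii), with probability tending to one, $\tilde F_{jk}<\min\mathcal U$ on $\mathcal Y\cap(-\infty,a']$ and $\tilde F_{jk}(b')>\max\mathcal U$. On this event, the infimum defining $\tilde Q_{jk}$ can be taken over $[a',b']$. Lemma 3(ii) gives the result. □

**B.4. Proof of Corollary 1.** Part (1) follows by subtracting expansions (A.2).

For part (2), let $\mathcal P$ be the vectors of continuous functions. Extend $\phi'$ to a bounded linear map $L$ by applying the Hahn–Banach theorem to each coordinate in $T$. By the definition of Hadamard differentiability, for each $p\in\mathcal P$ and $\varepsilon>0$ there is a $\delta>0$ such that $R\le\varepsilon$ whenever $t<\delta$ and $\|h-p\|<\delta$. Thus good balls cover $\mathcal P=\overline{\mathcal P}$. This is the only consequence of (3.1) used in the proof of Lemma 1. □

## Appendix C. Relation to the Original Conditions

**C.1. The endpoint conditions are necessary.** Suppose that Conditions C and D hold, $G_{jk}$ is continuous, and the conclusion of Theorem 2 holds on $(0,1)$. Since $\hat Q_{jk}\ge a=Q_{jk}(0+)$, the process $\sqrt n(\hat Q_{jk}-Q_{jk})$ lies in the closed set $\{w:\liminf_{u\downarrow0}w(u)\ge0\}$. So does its limit. The centered variable $-Z_{jk}(a)/f_{jk}(a)$ is therefore nonnegative, and hence zero. The endpoint $b$ is symmetric.

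Similarly, suppose that the conclusion of Proposition 1 holds on $[a,b]$. The estimator (2.2) lies in $[0,1]$, so the sign argument of B.3 gives $Z_j(a,\cdot)=Z_j(b,\cdot)=0$. Uniform continuity of $Z_j$ then gives the endpoint condition on $V_j$.

Neither condition follows from the other hypotheses. Take $F_j(y|x)=y$ on $[0,1]$, known $\mu_k$, and a standard normal $\xi$. The estimator $\hat F_j=y+\xi/\sqrt n$ satisfies Condition D with $Z_j\equiv\xi$. The estimator $\hat Q_j=u+\xi/\sqrt n$ satisfies Condition Q with $V_j\equiv\xi$.

**C.2. Discontinuous first-stage limits.** CFM's Condition DC requires $\sqrt n(\hat\mu_k-\mu_k)$ to converge over every Donsker class, jointly with the conditional estimators, and their resampling hypothesis is the analogue for draws. The condition does not repeat the continuity of $Z_j$, but their Lemma 10 takes the $\hat F_j$ to be conditional distribution functions. Our proof of Theorem 1 also covers this setting.

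We use the fact that a class whose $L^2$ bracketing numbers grow polynomially in $1/\varepsilon$ is Donsker (van der Vaart, 1998, Theorem 19.5). In B.2, let $\mathcal S$ be the span of the bounded $q$ whose sections $\{q(y,\cdot):y\in\mathcal Y\}$ form a $\mu_k$-Donsker class. The last term of (B.1) is still $o_P(1)$.

Every conditional distribution function $q$ belongs to $\mathcal S$. Indeed, its sections are ordered and lie in $[0,1]$, so grouping them by the value of $\mu_kq(y)$ gives $O(\varepsilon^{-2})$ brackets of size $\varepsilon$. Thus every realization of $\sqrt n(\hat F_j-F_j)$ lies in $\mathcal S$, and the portmanteau theorem gives $Z_j\in\overline{\mathcal S}$. The rest of B.2 is unchanged.

**C.3. Continuity of the covariate term.** The continuity of $G_{jk}$ assumed in Theorem 2 follows from Conditions C and DC. Let $y_i\to y$, and put $d_i=F_j(y_i|\cdot)-F_j(y|\cdot)$. By Condition C, we may pass to a subsequence with $\|d_i\|\le4^{-i}$. The class $\{2^id_i\}$ has bracketing numbers $O(\log(1/\varepsilon))$, so Condition DC gives

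$$\sup_i\big|\sqrt n(\hat\mu_k-\mu_k)2^id_i\big|=O_P(1).$$

The centered normal variables $2^i\{G_{jk}(y_i)-G_{jk}(y)\}$ therefore have bounded variances. Every convergent sequence has such a subsequence, so $G_{jk}$ is continuous in mean square. A tight Gaussian process has paths that are continuous in its $L^2$ semimetric (van der Vaart and Wellner, 1996, Example 1.5.10). Hence the paths of $G_{jk}$ are continuous.
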